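\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Rs}{\mathsf R}
\newcommand{\Ws}{\mathsf W}
\newcommand{\hs}{\mathsf h}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ib}{\mathbf I}

\title{Minimax Limits of Quantile-Bandwidth Spectral Embedding for High-Dimensional Data with Small Gaussian Noise}
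\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the spectral convergence rate of SPASE, the embedding method of Hu, Ding and Kang, can be improved. Its target is a Gaussian kernel operator whose bandwidth is a quantile of the clean squared distances. Suppose that the signal has a bounded density on a smooth compact $d$-dimensional manifold, possibly disconnected or with boundary, that spans an $r$-dimensional subspace. Suppose also that the noise is Gaussian with a known, polynomially small standard deviation $\sigma$. We prove that every estimator of the leading eigenvalue has worst-case error at least of order
\[
n^{-1/2}+\bigl(\sigma/\sqrt{\log n}\bigr)^{\kappa},\qquad
\kappa=1+\tfrac12\min\{d-1,(2d-r)_+\},
\]
however the quantile level is chosen in a fixed compact subinterval of $(0,1)$. If the subspace is sufficiently sparse and the level is drawn at random, a deconvolved embedding attains this bound up to a constant, apart from a factor $\sqrt{\log n}$ for hypersurfaces. In this setting, a noise term of first order in $\sigma$ is therefore unavoidable exactly when $r\ge2d$ or $d=1$. For hypersurfaces of dimension at least two, a double-helix example shows that fixing the level in advance, for instance at the median, lowers the exponent by at least $1/4$.
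\end{abstract}

\section{Introduction}

Kernel spectral embedding represents a data set by the leading eigenvectors of an affinity matrix built from pairwise distances. It needs a bandwidth, and a common choice is a quantile of the squared distances. When the data are noisy, the bandwidth of the clean signal is unknown, and estimating it becomes part of the problem.

Hu, Ding and Kang \cite{HDK} recently proposed such a method, SPASE, for the model
\begin{equation}\label{eq:model}
\mathbf x_i=\Rs u_i+\mathbf z_i\in\R^p,\qquad 1\le i\le n.
\end{equation}
Here the $u_i$ are i.i.d.\ from a law $\mu$ on a $d$-dimensional manifold $\M\subset\R^r$, and the $\mathbf z_i$ are independent noise vectors with covariance $\sigma^2\Ib_p$. The columns of $\Rs\in\R^{p\times r}$ are orthonormal, and their ordered coefficients in a known basis decay like $j^{-1/q}$ for some $q\in(0,2)$. For a level $\omega\in(0,1)$, put
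\begin{equation}\label{eq:band}
G_\mu(t)=\P(|u_1-u_2|^2\le t),\qquad \hs_\mu(\omega)=\inf\{t:G_\mu(t)\ge\omega\}.
\end{equation}
The target of SPASE is the integral operator on $L^2(\mu)$ with kernel $\exp(-|u-v|^2/\hs_\mu(\omega))$. For $p^{-1/q}\lesssim\sigma\lesssim1$, and under a local density condition on $G_\mu$, Theorem~3.8 of \cite{HDK} bounds the eigenvalue error by
\begin{equation}\label{eq:their}
n^{-1/2}+\sigma+\sigma^{2-q},
\end{equation}
up to arbitrarily small powers of $n$.

Centered noise changes a smooth average only at second order, so the term $\sigma$ in \eqref{eq:their} may look like an artifact of the proof. We show that whether it can be removed depends on $d$ and $r$, and we find the power of $\sigma$ that replaces it. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} describes the results.

\subsection{Some Related Works}\label{sec:related}

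For clean data and a fixed kernel, the empirical spectrum converges at rate $n^{-1/2}$ \cite{RBD}. The empirical median bandwidth is analyzed in \cite{GJK}. Kernel matrices of high-dimensional noisy data are studied in \cite{ElK,DM}, and \cite{HDK} uses sparsity to allow the total noise energy to exceed the signal energy. These works analyze particular procedures. We are not aware of a minimax lower bound for the target defined by \eqref{eq:band}.

Our estimator uses deconvolution kernels \cite{SC,Fan}. Minimax results in deconvolution cover quantiles of a scalar variable \cite{HL}, the integrated squared density \cite{But}, and Wasserstein loss, both for fixed noise \cite{DeM} and for vanishing noise on the line \cite{DuM}. The last two works are the closest to ours. Their approach suggests an error of first order in the resolution $\sigma/\sqrt{\log n}$, because distance is a Lipschitz function. Exponents above one require cancellation that comes from the geometry.

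That cancellation is the subject of Falconer's distance problem \cite{Fal}, whose critical dimension $d=r/2$ reappears below; see \cite{OAI} for a recently announced solution. We use a weighted $L^2$ identity of Mattila \cite{Mat}. For general $d$-dimensional measures, the pointwise estimates of \cite{Fal,MS} give the exponent $d-(r-1)/2$. For smooth manifolds with $d<r\le2d$, we gain a further $1/2$ after integrating over the radius. Bounds for spherical means of the type proved by Burq, G\'erard and Tzvetkov \cite{BGT} would give the same gain in codimension at least three. They lose a logarithm in codimension two and a power in codimension one, so we argue differently. Our main lower bound thickens Lenz's configuration of two orthogonal circles \cite{Erd}.

\subsection{An Overview of Main Results and Contributions}\label{sec:overview}

Assume that the noise is Gaussian and that $\sigma\le n^{-\mathsf c}$ for a fixed $\mathsf c>0$. This is the range of $\sigma$ in which \cite{HDK} deduces consistency. Define
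\begin{equation}\label{eq:kappa}
b_n=\frac{\sigma}{\sqrt{\log n}},\qquad
\kappa=\begin{cases}
(d+1)/2,& r=d,\\
1+d-r/2,& d<r\le 2d,\\
1,& r\ge 2d.
\end{cases}
\end{equation}

First, no procedure has worst-case eigenvalue error of smaller order than $n^{-1/2}+b_n^\kappa$ (Theorem~\ref{thm:lower}). This holds even if $\Rs$ and $\sigma$ are known and the procedure may choose its own level in $[\varepsilon,1-\varepsilon]$. The examples are finite unions of flat discs. In particular, \eqref{eq:their} cannot be improved by any power of $n$ when $q\le1$ and either $r\ge2d$ or $d=1$.

Second, the exponent $\kappa$ is sharp for all $d$ and $r$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}). The matching upper bound needs $\sigma$ and $r$ to be known and $q<(\kappa+2)/(\kappa+1)$, which includes all $q\le1$. The level is selected from finitely many uniformly drawn candidates, as it is in the implementation of SPASE \cite[Algorithm~S.1]{HDK}.

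Third, when $r=d+1\ge3$, no level fixed in advance does as well: its exponent is at most $\kappa-1/4$ (Theorem~\ref{thm:helix}). For example, take $d=2$, $r=3$ and $q=1$, as in the simulations of \cite{HDK}, with $p\ge n$ and $\sigma=n^{-1/3}$. The bound \eqref{eq:their} is then $n^{-1/3}$. At the median bandwidth, no estimator beats $n^{-5/12}$ by more than a logarithmic factor. At a random level, the error is of order $n^{-1/2}$.

\subsection{Organization and Notations}

Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:main} states the results. The proofs are in Appendix~\ref{sec:proofs}. The classical facts they use are listed in Appendix~\ref{sec:aux}.

\noindent{\bf Conventions.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The centered closed balls of radius $s$ in $\R^r$ and $\R^d$ are $B_s$ and $B_s^d$. The density of $\mathcal N(0,v\Ib_r)$ is $\varphi_v$, and $\mathcal F\eta(\xi)=\int e^{-\ii\xi\cdot u}\eta(\dd u)$. Positive constants $c,C$ may change between lines. They depend only on parameters declared fixed, and never on $n$, $p$ or $\sigma$.

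\section{Methodology}\label{sec:method}

Let $m=\lfloor n/4\rfloor$, and split the sample into three blocks of sizes $m$, $2m$ and $m$. They are used in turn for the projection, the bandwidth and the operator.

\subsection{Refined Sparse Projection}

Let $\Ws$ be the known orthonormal basis. Energy screening \cite{JL,HDK} discards directions that the whole sample could still detect. Algorithm~\ref{alg:proj} therefore uses screening only as a pilot for a regression step. This device, including the duplication of the data, is due to Cai, Ma and Wu \cite{CMW}.

\begin{algorithm}[ht]
\caption{\bf Estimation of the signal subspace}\label{alg:proj}
\begin{flushleft}
{\bf Inputs:} The matrix $\mathbf X\in\R^{m\times p}$ with rows $\mathbf x_i^\top\Ws$ from the first block, $\sigma$, $r$, a small constant $a_0$ and a large constant $C_0$.

{\bf Step one:} Draw a matrix $\mathbf Z'$ with i.i.d.\ standard normal entries, and set $\mathbf X^\pm=\mathbf X\pm\sigma\mathbf Z'$.

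{\bf Step two:} Let $J$ index the columns of $\mathbf X^-$ with norm at least $a_0\sqrt m$. Let the columns of $\mathbf V$ be an orthonormal basis of their span.

{\bf Step three:} Form $\widehat{\mathbf B}$ from $(\mathbf X^+)^\top\mathbf V$ by setting to zero each row of norm at most $t_n=C_0\sigma\sqrt{\log n}$.

{\bf Output:} $\widehat\Rs=\Ws\widehat{\mathbf A}$, where $\widehat{\mathbf A}$ holds $r$ leading orthonormal left singular vectors of $\widehat{\mathbf B}$, completed arbitrarily if necessary.
\end{flushleft}
\end{algorithm}

In the other two blocks we work with $y_i=\widehat\Rs^\top\mathbf x_i\in\R^r$.

\subsection{Bandwidth Selection by Deconvolution}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define kernels on $\R^r$ by
\[
\mathcal FQ_\lambda(\xi)=\chi(|\xi|/\lambda),\qquad
\mathcal F\widetilde Q(\xi)=\chi(|\xi|/\lambda_n)\,e^{\sigma^2|\xi|^2},\qquad
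\lambda_n=\frac1\sigma\sqrt{\frac{\log n}{20r}}.
\]
Arrange the $y_i$ of the second block in $m$ disjoint pairs, with differences $w_1,\dots,w_m$. Let $2L$ bound the diameter of $\M$, and let $h_->0$ be a small constant. We set
\begin{equation}\label{eq:hhat}
\widehat H(s)=\frac1m\sum_{i=1}^m(\one_{B_s}*\widetilde Q)(w_i),\qquad
\widehat s(\omega)=\int_0^{2L}\one\{\widehat H(s)<\omega\}\,\dd s,\qquad
\widehat h(\omega)=\max\{\widehat s(\omega)^2,h_-\}.
\end{equation}
Thus $\widehat s$ is the quantile function of the monotone rearrangement of $\widehat H$, as in \cite{CFG}.

Fix $\varepsilon\in(0,1/2)$ and an integer $m_0\ge1$. Draw $m_0$ candidate levels uniformly from $[\varepsilon,1-\varepsilon]$, independently of everything else. Let $\widehat\omega$ be one of them, chosen by an arbitrary rule that may use all the data.

\subsection{Spectral Embedding after Deconvolution}

The functions $k_{u,h}(z)=(4/(\pi h))^{r/4}e^{-2|z-u|^2/h}$ are unit vectors in $L^2(\R^r)$, and $\langle k_{u,h},k_{v,h}\rangle=e^{-|u-v|^2/h}$. For a finite signed measure $\eta$, let $\mathcal C_h(\eta)=\int k_{u,h}\otimes k_{u,h}\,\eta(\dd u)$. Completing the square shows that this operator has kernel
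\begin{equation}\label{eq:C}
\mathcal C_h(\eta)(z,z')=e^{-|z-z'|^2/h}\,(\eta*\varphi_{h/8})\Bigl(\frac{z+z'}2\Bigr).
\end{equation}
Its Hilbert--Schmidt norm is therefore $(\pi h/2)^{r/4}\|\eta*\varphi_{h/8}\|_{L^2}$. Summing over the third block, we define
\[
\widehat{\mathcal C}_h(z,z')=e^{-|z-z'|^2/h}\,\frac1m\sum_i\varphi_{h/8-\sigma^2}\Bigl(\frac{z+z'}2-y_i\Bigr),\qquad h>8\sigma^2 .
\]
Take $h=\widehat h(\widehat\omega)$. Let $\widehat\gamma_1\ge\widehat\gamma_2\ge\cdots$ be the positive eigenvalues of $\widehat{\mathcal C}_h$, with unit eigenvectors $\widehat v_i$, and pad both lists with zeros. The $i$th embedding coordinate of $\mathbf x\in\R^p$ is $\widehat F_i(\mathbf x)=\langle\widehat v_i,k_{\widehat\Rs^\top\mathbf x,h}\rangle$.

\section{Main Results}\label{sec:main}

\subsection{Notations and assumptions}

Fix integers $1\le d\le r$ and constants $L\ge1$, $q\in(0,2)$ and $\mathsf c>0$. An \emph{$L$-chart} is a smooth map $\Gamma:B_2^d\to\R^r$ such that $|\Gamma(x)-\Gamma(y)|\ge|x-y|/L$ and all derivatives of orders $0,\dots,d+5$ have norm at most $L$.

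\begin{assumption}\label{ass:signal}
The law $\mu$ has a continuous density, with values in $[1/L,L]$, with respect to volume on a smooth compact $d$-dimensional submanifold $\M\subset\R^r$. The manifold is covered by at most $L$ sets $\Gamma(B_1^d)$, where each $\Gamma$ is an $L$-chart. Moreover, $\operatorname{Cov}(\mu)\succeq\Ib_r/L$.
\end{assumption}

This is a quantitative form of Assumptions~3.1 and~3.2 of \cite{HDK} on the signal: each law admitted there satisfies it for some $L$. We allow a boundary and several components, as in the two-moons example of that paper.

\begin{assumption}\label{ass:noise}
The $\mathbf z_i$ are i.i.d.\ $\mathcal N(0,\sigma^2\Ib_p)$ and independent of the signals. The value $0<\sigma\le n^{-\mathsf c}$ is known.
\end{assumption}

\begin{assumption}\label{ass:sparse}
We have $p\le n^L$. In each column of $\Ws^\top\Rs$, the $j$th largest entry in absolute value is at most $Lj^{-1/q}$.
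\end{assumption}

Let $\gamma_i(\mu,h)$ be the $i$th largest eigenvalue of the operator on $L^2(\mu)$ with kernel $e^{-|u-v|^2/h}$. At $h=\hs_\mu(\omega)$, we write $\gamma_i^\omega$ for this eigenvalue and $\phi_i^\omega$ for a unit eigenfunction, and we put $g_i^\omega=\inf_{j\ne i}|\gamma_i^\omega-\gamma_j^\omega|$. We say that $\mu$ satisfies the \emph{density condition at $\omega$} if $G_\mu$ has a continuous positive derivative near $\hs_\mu(\omega)$. This implies the hypothesis on $G_\mu$ in \cite[Theorem~3.8]{HDK}.

\subsection{A Lower Bound for Every Choice of Level}

A \emph{procedure} is a possibly randomized statistic $(\widehat\omega,\widehat\gamma_1,\widehat\gamma_2,\dots)$ with $\widehat\omega\in[\varepsilon,1-\varepsilon]$. It is judged against the spectrum at the level that it reports. A constant $\widehat\omega$ is allowed. Recall $b_n$ and $\kappa$ from \eqref{eq:kappa}.

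\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:noise} holds and $L\ge L_0(d,r,\varepsilon)$. There is a finite union $\M$ of flat $d$-dimensional discs with the following properties, for any known matrices $\Rs$ and any sequence of procedures.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, some law $\mu$ on $\M$ has
\[
\P_\mu\Bigl(|\widehat\gamma_1-\gamma_1^{\widehat\omega}|\ge c\,(n^{-1/2}+b_n^\kappa)\Bigr)\ge\frac1{20}.
\]
\item[(b)] If also $\sigma\ge n^{-1/2}$, then some law $\mu$ on $\M$, not depending on $n$, has
\[
\P_\mu\Bigl(|\widehat\gamma_1-\gamma_1^{\widehat\omega}|>b_n^\kappa/\log n\Bigr)>\frac1{20}\quad\text{for infinitely many }n.
\]
\end{enumerate}
These laws satisfy Assumption~\ref{ass:signal}. They also satisfy the density condition at every level in $[\varepsilon,1-\varepsilon]$, with upper and lower bounds on $G_\mu'$ that do not depend on $n$.
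\end{theorem}

\begin{remark}
Since $\Rs$ is arbitrary, it may obey the two-sided decay condition of \cite[Assumption~3.3]{HDK}. Part (b) is included because that paper keeps $\mu$ fixed as $n$ grows. Suppose $\kappa=1$, $q\le1$, and $\sigma=n^{-\mathsf c}\gtrsim p^{-1/q}$ with $\mathsf c<1/2$. Then (b) shows that the eigenvalue bound of \cite[Theorem~3.8]{HDK} cannot be lowered by any power of $n$, for SPASE or for any other estimator.
\end{remark}

\subsection{Attaining the Lower Bound}

Gaussian noise hides the frequencies of $\mu$ above a constant multiple of $1/b_n$. The main step is to bound their effect on the distribution of distances. For a finite measure $\mu$, let
\[
H_\mu(s)=\iint\one_{B_s}(u-v)\,\mu(\dd u)\mu(\dd v),\qquad
H_\mu^\lambda(s)=\iint(\one_{B_s}*Q_\lambda)(u-v)\,\mu(\dd u)\mu(\dd v).
\]

\begin{proposition}[Smoothing of the distance distribution]\label{prop:smooth}
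Let $\mu$ be a sum of at most $L$ measures $\Gamma_\#(f\,\dd x)$, where $\Gamma$ is an $L$-chart and $f$ is measurable with $0\le f\le L\one_{B_1^d}$. Then, for $\lambda\ge2$,
\[
\int_0^{2L}|H_\mu(s)-H_\mu^\lambda(s)|\,\dd s\le
\begin{cases}
C\lambda^{-\kappa}\sqrt{\log\lambda},& r=d+1\ge3,\\
C\lambda^{-\kappa},&\text{otherwise}.
\end{cases}
\]
\end{proposition}

The proposition requires neither smoothness of the density nor nonvanishing curvature of the manifold. Put $\ell_n=\sqrt{\log n}$ if $r=d+1\ge3$, and $\ell_n=1$ otherwise. Put also $\Delta_n=(\sigma^2\log n/n)^{1-q/2}$.

\begin{theorem}[Spectral convergence at a random level]\label{thm:upper}
Suppose Assumptions~\ref{ass:signal}--\ref{ass:sparse} hold. Take $a_0$ and $h_-$ sufficiently small and $C_0$ sufficiently large, in terms of $r,L,q,\varepsilon$. For all sufficiently large $n$, the estimator of Section~\ref{sec:method} satisfies
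\[
\E\sup_i|\widehat\gamma_i-\gamma_i^{\widehat\omega}|\le C\bigl(n^{-1/2}+\ell_nb_n^\kappa+\Delta_n\bigr).
\]
The same bound holds for
\[
\E\sup_i\ g_i^{\widehat\omega}\min_{\pm}\sup_{u\in\M}\Bigl|\widehat F_i(\Rs u)\pm\sqrt{\gamma_i^{\widehat\omega}}\,\phi_i^{\widehat\omega}(u)\Bigr|.
\]
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Suppose Assumption~\ref{ass:noise} holds, $r<p\le n^L$, $L\ge L_0$ and $q<(\kappa+2)/(\kappa+1)$. For all sufficiently large $n$,
\[
c\,(n^{-1/2}+b_n^\kappa)\le\inf\,\sup_{\mu,\Rs}\ \E\sup_i|\widehat\gamma_i-\gamma_i^{\widehat\omega}|\le C\,(n^{-1/2}+\ell_nb_n^\kappa).
\]
The infimum is over all procedures, and the supremum is over Assumptions~\ref{ass:signal} and~\ref{ass:sparse}.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} needs no density condition. Its proof shows that the term $\ell_nb_n^\kappa$ is absent when the bandwidth is a given number. This term is thus entirely the cost of defining the bandwidth as a quantile of the clean distances.
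\end{remark}

\subsection{The Cost of a Prespecified Level}

\begin{theorem}[Lower bound at a fixed level]\label{thm:helix}
Let $r=d+1\ge3$, fix $\omega\in(0,1)$, and let $L\ge L_1(d,\omega)$. Suppose Assumption~\ref{ass:noise} holds and $\sigma\ge n^{-1/2}$. For all sufficiently large $n$, any known $\Rs$ and any estimator $\widehat\gamma_1$, there is a law $\mu$ that satisfies Assumption~\ref{ass:signal} and the density condition at $\omega$, such that
\[
\P_\mu\bigl(|\widehat\gamma_1-\gamma_1^\omega|\ge c\,b_n^{\kappa-1/4}\bigr)\ge\frac1{20}.
\]
\end{theorem}

The example is swept out by translating the two strands of a double helix with pitch angle $45^\circ$. This angle is known to be critical in the packing of tubes \cite{SM}. At this pitch, the distance between the strands varies only at fourth order as one endpoint slides along its strand.

\begin{remark}
Several questions remain open. We do not know whether the factor $\ell_n$ is needed. For a prespecified level and $\kappa>1$, we prove only lower bounds. We do not claim that $\Delta_n$ is optimal when $q\ge(\kappa+2)/(\kappa+1)$. Finally, our upper bound uses Gaussian noise and knowledge of $\sigma$ and $r$, none of which SPASE requires.
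\end{remark}

\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs for Smoothing of the Distance Distribution}

Distances between two far-apart pieces of $\M$ can be very degenerate. We use positivity on the Fourier side to reduce to distances within one small, nearly flat piece.

Let $\beta(\tau)=\chi(\tau/2)-\chi(\tau)$, which is supported in $[1,4]$, and let $K_R=\one_{B_1}*(Q_{2R}-Q_R)$. By scaling,
\[
D_\lambda(s):=H_\mu^{2\lambda}(s)-H_\mu^\lambda(s)=\iint K_{s\lambda}\Bigl(\frac{u-v}s\Bigr)\mu(\dd u)\mu(\dd v).
\]
Define $\mathcal E_\lambda(\mu)=\bigl(\int_0^\infty s^{1-r}D_\lambda(s)^2\,\dd s\bigr)^{1/2}$.

\begin{lemma}[Reduction to small pieces]\label{lem:split}
For finite measures $\mu_1,\dots,\mu_N$, we have $\mathcal E_\lambda(\sum_l\mu_l)\le N\sum_l\mathcal E_\lambda(\mu_l)$.
\end{lemma}

\begin{proof}
Let $\Sigma_\mu(\tau)=\int_{S^{r-1}}|\mathcal F\mu(\tau\theta)|^2\dd\theta$. Fourier inversion and Lemma~\ref{lem:bessel} give
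\[
s^{(1-r)/2}D_\lambda(s)=(2\pi)^{-r/2}\int_0^\infty\sqrt{s\tau}\,J_{r/2}(s\tau)\,\tau^{(r-3)/2}\beta(\tau/\lambda)\Sigma_\mu(\tau)\,\dd\tau .
\]
The Hankel transform is an isometry, so we obtain a form of Mattila's identity:
\[
\mathcal E_\lambda(\mu)^2=(2\pi)^{-r}\int_0^\infty\tau^{r-3}\beta(\tau/\lambda)^2\Sigma_\mu(\tau)^2\,\dd\tau .
\]
If $\mu=\sum_l\mu_l$, then $0\le\Sigma_\mu\le N\sum_l\Sigma_{\mu_l}$ by Cauchy--Schwarz. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[One small piece]\label{lem:patch}
There is $s_0=s_0(d,r,L)\in(0,1)$ with the following property. Let $\mu=\Gamma_\#(f\,\dd x)$, where $\Gamma$ is an $L$-chart and $0\le f\le L\one_{B_1^d}$. If the support of $\mu$ has diameter at most $s_0/2$ and $\lambda\ge1/s_0$, then
\[
|D_\lambda(s)|\le C\begin{cases}
s^r\lambda^{r-d},& s\le1/\lambda,\\
s^d(s\lambda)^{-(d+1)/2},& 1/\lambda\le s\le s_0,\\
(s\lambda)^{-r-1},& s\ge s_0.
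\end{cases}
\]
\end{lemma}

\begin{proof}
Every ball of radius $s$ has mass at most $Cs^d$. Summing over dyadic shells gives
\begin{equation}\label{eq:frost}
\sup_w\int(1+|v-w|/s)^{-r-1}\mu(\dd v)\le Cs^d .
\end{equation}
Since $Q_2-Q_1$ is a Schwartz function, \eqref{eq:frost} at scale $1/\lambda$ yields $|(Q_{2\lambda}-Q_\lambda)*\mu|\le C\lambda^{r-d}$. Integrating over a ball of radius $s$ proves the first bound. Since $Q_2-Q_1$ also has integral zero, for $R\ge1$ we have
\begin{equation}\label{eq:tail}
|K_R(z)|\le CR^{-r-1}(1+|z|)^{-r-1}\qquad\text{if }|z|\notin[3/4,3/2].
\end{equation}
If $s\ge s_0$, then $|u-v|/s\le1/2$ on the support, and \eqref{eq:tail} proves the third bound.

Now let $s\le s_0$ and $R=s\lambda\ge1$. Take a smooth $\chi_1$ that equals $1$ on $[3/4,3/2]$ and is supported in $[1/2,2]$. By \eqref{eq:frost} and \eqref{eq:tail}, the kernel $(1-\chi_1(|z|))K_R(z)$ contributes at most $Cs^dR^{-r-1}$. For the rest, Lemma~\ref{lem:bessel} and the substitution $\tau=R\theta$ give
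\begin{align*}
\chi_1(|z|)K_R(z)&=\chi_1(|z|)\,|z|^{1-r/2}\int_0^\infty J_{r/2}(\tau)J_{r/2-1}(\tau|z|)\beta(\tau/R)\,\dd\tau\\
&=\sum_{\pm,\pm}\int e^{\pm\ii R\theta(|z|\pm1)}a_{\pm,\pm}(\theta,|z|)\,\dd\theta .
\end{align*}
The four amplitudes are supported in $[1,4]\times[1/2,2]$, and each of their derivatives is bounded uniformly in $R$.

Cover $B_1^d$ by $O(s^{-d})$ disjoint cubes of side $s$. Write $u=\Gamma(x)$ and $v=\Gamma(y)$, and restrict $x$ to one cube, with center $x_0$. Substitute
\[
x=x_0+s\mathbf NX,\qquad y=x_0+s\mathbf NY,\qquad \mathbf N=\bigl(D\Gamma(x_0)^\top D\Gamma(x_0)\bigr)^{-1/2}.
\]
Both $X$ and $Y$ are bounded on the support of the integrand. On bounded subsets of $\{|X-Y|\ge1/4\}$, Taylor's formula gives
\[
\varrho(X,Y):=|\Gamma(x)-\Gamma(y)|/s=|X-Y|+O(s)\quad\text{in }C^{d+5}.
\]
The cube therefore contributes $s^{2d}$ times a sum of four integrals of the form
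\begin{equation}\label{eq:osc}
\iiint e^{\pm\ii R\theta(\varrho(X,Y)\pm1)}a(\theta,X,Y)f_1(X)f_2(Y)\,\dd\theta\,\dd X\,\dd Y .
\end{equation}
Here $f_1,f_2$ are bounded with bounded support, and $a$ is compactly supported and bounded in $C^{d+5}$.

We add one variable, following \cite[Chapter~XI, \S3]{Stein}. Multiply \eqref{eq:osc} by $1=\int\chi_2(X_0)\,\dd X_0$, where $\chi_2$ is a bump function supported in $[1,2]$, and substitute $\theta=X_0Y_0$. The result is a bilinear oscillatory integral in $(X_0,X),(Y_0,Y)\in\R^{d+1}$, with phase $\pm X_0Y_0(\varrho\pm1)$. If $\varrho=|X-Y|$ and $e=(X-Y)/|X-Y|$, its mixed Hessian is, up to sign,
\[
\begin{pmatrix}|X-Y|\pm1&-Y_0e^\top\\ X_0e&-X_0Y_0(\Ib_d-ee^\top)/|X-Y|\end{pmatrix}.
\]
The determinant has absolute value $(X_0Y_0)^d|X-Y|^{1-d}\ge c$. For small $s_0$, the same lower bound holds for the actual $\varrho$, with a smaller $c$. By Lemma~\ref{lem:hormander}, \eqref{eq:osc} is $O(R^{-(d+1)/2})$. Summing over the cubes proves the second bound.
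\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:smooth}]
For all $w,z\in\R^r$,
\begin{equation}\label{eq:shift}
\int_0^\infty|\one_{B_s}(w-z)-\one_{B_s}(w)|\,\dd s\le|z|.
\end{equation}
Hence $\|H_\mu-H_\mu^\lambda\|_{L^1(0,\infty)}\le C\int|z||Q_\lambda(z)|\,\dd z\le C/\lambda$. This settles the case $\kappa=1$ and the case of bounded $\lambda$. It also shows that $H_\mu-H_\mu^\lambda=\sum_{l\ge0}D_{2^l\lambda}$ in $L^1$.

Let $\kappa>1$, so that $d\ge2$ and $r<2d$. Split $\mu$ into a bounded number of pieces as in Lemma~\ref{lem:patch}. The two lemmas give
\[
\mathcal E_\lambda(\mu)^2\le C\Bigl(\lambda^{r-2d-2}+\lambda^{-d-1}\int_{1/\lambda}^1s^{d-r}\dd s+\lambda^{-2r-2}\Bigr)
\le C\begin{cases}
\lambda^{-d-1},& r=d,\\
\lambda^{-d-1}\log\lambda,& r=d+1,\\
\lambda^{r-2d-2},& r\ge d+2.
\end{cases}
\]
In each case the power is $\lambda^{-2\kappa}$. By Cauchy--Schwarz, $\|D_\lambda\|_{L^1(0,2L)}\le C\mathcal E_\lambda(\mu)$. Summing over the frequencies $2^l\lambda$ completes the proof.
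\end{proof}

\subsection{Proofs for Spectral Convergence}

\begin{lemma}[Accuracy of the projection]\label{lem:proj}
Under the assumptions of Theorem~\ref{thm:upper}, with probability at least $1-1/n$ there is an orthogonal matrix $\mathbf O$ with $\|\widehat\Rs^\top\Rs-\mathbf O\|\le C\Delta_n$.
\end{lemma}

\begin{proof}
Let $\mathbf A=\Ws^\top\Rs$ have row norms $\rho_j$. Assumption~\ref{ass:sparse} gives, for $t>0$,
\begin{equation}\label{eq:rows}
\#\{j:\rho_j\ge t\}\le Ct^{-q},\qquad\sum_j\min(\rho_j^2,t^2)\le Ct^{2-q}.
\end{equation}
Let $\mathbf S\in\R^{m\times r}$ have rows $u_i^\top$. Then $\mathbf X^\pm=\mathbf S\mathbf A^\top+\sqrt2\sigma\mathbf Z^\pm$, where $\mathbf Z^\pm$ are standard Gaussian matrices and $\mathbf S,\mathbf Z^+,\mathbf Z^-$ are independent. By Hoeffding's inequality and the chi-square tail bound, the following holds outside an event of probability $Cpe^{-cm}$. The singular values of $\mathbf S$ lie in $[c_1\sqrt m,L\sqrt m]$, with $c_1=(2L)^{-1/2}$, and every column of $\mathbf Z^-$ has norm at most $2\sqrt m$.

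The norm of column $j$ of $\mathbf X^-/\sqrt m$ then lies in $[c_1\rho_j-3\sigma,L\rho_j+3\sigma]$. For large $n$, it follows that $|J|\le Ca_0^{-q}$ and that $\rho_j\le2a_0/c_1$ for $j\notin J$. By \eqref{eq:rows}, a small $a_0$ ensures $\sum_{j\notin J}\rho_j^2\le1/2$. The rows in $J$ therefore satisfy $\mathbf A_J^\top\mathbf A_J\succeq\Ib_r/2$. Since $\Ib-\mathbf V\mathbf V^\top$ annihilates the columns of $\mathbf X^-$ in $J$, we get $\|(\Ib-\mathbf V\mathbf V^\top)\mathbf S\|\le C\sigma\sqrt m$. Hence the $r$th singular value of $\mathbf S^\top\mathbf V$ is at least $c_1\sqrt m/2$.

Put $\mathbf B=\mathbf A\mathbf S^\top\mathbf V$. Given $\mathbf S$ and $\mathbf Z^-$, the rows of $(\mathbf X^+)^\top\mathbf V-\mathbf B$ are $\mathcal N(0,2\sigma^2\Ib)$ in dimension at most $|J|$. For large $C_0$, they all have norm at most $t_n/2$ with probability at least $1-n^{-2}$. Row $j$ of $\widehat{\mathbf B}-\mathbf B$ then has norm at most $\min(L\sqrt m\rho_j,3t_n/2)$. By \eqref{eq:rows}, $\|\widehat{\mathbf B}-\mathbf B\|^2\le Cm\Delta_n$.

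Let $\Pi=\Ib-\widehat{\mathbf A}\widehat{\mathbf A}^\top$. As $\mathbf B$ has rank $r$, we have $\|\Pi\widehat{\mathbf B}\|\le\|\widehat{\mathbf B}-\mathbf B\|$, and so $\|\Pi\mathbf B\|\le2\|\widehat{\mathbf B}-\mathbf B\|$. Thus $\|\Pi\mathbf A\|^2\le C\Delta_n$. The matrix $\mathbf T=\widehat\Rs^\top\Rs$ satisfies $\mathbf T^\top\mathbf T=\Ib_r-\mathbf A^\top\Pi\mathbf A$, and its polar decomposition gives $\mathbf O$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Both losses are bounded. We may therefore condition on the output of Algorithm~\ref{alg:proj} and assume the conclusion of Lemma~\ref{lem:proj}. Put $\mathbf T=\widehat\Rs^\top\Rs$ and $\mu'=\mathbf T_\#\mu$. The remaining $y_i$ are i.i.d.\ with density $\mu'*\varphi_{\sigma^2}$. The law $\mu'$ satisfies the hypothesis of Proposition~\ref{prop:smooth} with a larger constant. By \eqref{eq:shift}, $\|H_{\mu'}-H_\mu\|_{L^1}\le C\Delta_n$.

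We first treat the bandwidth. The noise in $w_i$ has characteristic function $e^{-\sigma^2|\xi|^2}$, so $\E\widehat H=H_{\mu'}^{\lambda_n}$. The function $\xi\mapsto\chi(|\xi|)e^{\sigma^2\lambda_n^2|\xi|^2}$ has $C^{r+1}$ norm at most $Ce^{5\sigma^2\lambda_n^2}=Cn^{1/(4r)}$. Since $\kappa\le r$,
\[
|\widetilde Q(z)|\le Cn^{1/(4\kappa)}\lambda_n^r(1+\lambda_n|z|)^{-r-1}.
\]
Using $\int\widetilde Q=1$, \eqref{eq:shift} and Minkowski's inequality, we get, for every $w$,
\[
\Bigl(\int_0^{2L}(\one_{B_s}*\widetilde Q)(w)^2\,\dd s\Bigr)^{1/2}\le\sqrt{2L}+\int|z|^{1/2}|\widetilde Q(z)|\,\dd z\le C\bigl(1+n^{1/(4\kappa)}\lambda_n^{-1/2}\bigr).
\]
Consequently,
\[
\E\|\widehat H-\E\widehat H\|_{L^1(0,2L)}\le Cn^{-1/2}+C\,(n^{-1/2})^{1-\frac1{2\kappa}}(\lambda_n^{-\kappa})^{\frac1{2\kappa}}\le C(n^{-1/2}+b_n^\kappa).
\]
Write $r_n=n^{-1/2}+\ell_nb_n^\kappa+\Delta_n$. The bias in Proposition~\ref{prop:smooth} is $O(\ell_nb_n^\kappa)$ if $\lambda_n\le n$, and $O(n^{-1/2})$ otherwise. Hence $\E\|\widehat H-H_\mu\|_{L^1(0,2L)}\le Cr_n$.

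We have $\hs_\mu(\omega)^{1/2}=\int_0^{2L}\one\{H_\mu(s)<\omega\}\,\dd s$. Comparing with \eqref{eq:hhat} and using Fubini's theorem gives
\[
\int_0^1|\widehat s(\omega)-\hs_\mu(\omega)^{1/2}|\,\dd\omega\le\|\widehat H-H_\mu\|_{L^1(0,2L)} .
\]
Since $H_\mu(s)\le Cs^d$, a small $h_-$ satisfies $h_-\le\hs_\mu(\varepsilon)$. Therefore
\begin{equation}\label{eq:hrate}
\E\int_\varepsilon^{1-\varepsilon}|\widehat h(\omega)-\hs_\mu(\omega)|\,\dd\omega\le Cr_n .
\end{equation}

We next treat the operator. For fixed $h\in[h_-,4L^2]$, the operator $\widehat{\mathcal C}_h$ is an average of $m$ i.i.d.\ operators of bounded Hilbert--Schmidt norm. By \eqref{eq:C}, its mean is $\mathcal C_h(\mu')$. Thus $\E\|\widehat{\mathcal C}_h-\mathcal C_h(\mu')\|\le Cn^{-1/2}$. For fixed $\omega$, this bound also holds at $h=\widehat h(\omega)$, which is independent of the third block. The map $(u,h)\mapsto k_{u,h}$ is Lipschitz into $L^2(\R^r)$ for $h\ge h_-$. Together with \eqref{eq:hrate}, this shows that
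\[
\mathsf e(\omega)=\|\widehat{\mathcal C}_{\widehat h(\omega)}-\mathcal C_{\hs_\mu(\omega)}(\mathbf O_\#\mu)\|+|\widehat h(\omega)-\hs_\mu(\omega)|+\Delta_n
\]
satisfies $\E\int_\varepsilon^{1-\varepsilon}\mathsf e(\omega)\,\dd\omega\le Cr_n$. Bounding $\mathsf e(\widehat\omega)$ by its sum over the $m_0$ candidates gives $\E\,\mathsf e(\widehat\omega)\le Cr_n$.

Finally, let $h=\hs_\mu(\widehat\omega)$ and drop the superscript $\widehat\omega$. Define $\mathcal Vg=\int k_{\mathbf Ou,h}\,g(u)\mu(\dd u)$. Then $\mathcal V^*\mathcal V$ is the target operator, and $\mathcal V\mathcal V^*=\mathcal C_h(\mathbf O_\#\mu)$. The latter therefore has the same positive eigenvalues $\gamma_i$, and its unit eigenvectors $v_i$ satisfy $\langle v_i,k_{\mathbf Ou,h}\rangle=\sqrt{\gamma_i}\phi_i(u)$. Weyl's inequality gives $|\widehat\gamma_i-\gamma_i|\le\mathsf e(\widehat\omega)$. We also have $g_i\min_\pm\|\widehat v_i\pm v_i\|_{L^2}\le C\mathsf e(\widehat\omega)$. This is the Davis--Kahan inequality if $\mathsf e(\widehat\omega)<g_i/2$, and it is trivial otherwise. Since $g_i\le1$ and $\|k_{\mathbf Tu,\widehat h(\widehat\omega)}-k_{\mathbf Ou,h}\|_{L^2}\le C\mathsf e(\widehat\omega)$ on $\M$, the eigenfunction bound follows.
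\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:minimax}]
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to show that $\Delta_n\le n^{-1/2}+b_n^\kappa$ for large $n$. For $q\le1$, we have $\Delta_n\le\sigma\sqrt{\log n/n}\le n^{-1/2}$. For $q>1$, the hypothesis reads $2-q>\kappa(q-1)$. As $\sigma\le n^{-\mathsf c}$, it follows that $\Delta_n\le(n^{-1/2})^{2-q}(b_n^\kappa)^{q-1}\le n^{-1/2}+b_n^\kappa$.
\end{proof}

\subsection{Proofs for the Lower Bounds}

We place rapid oscillations on two patches of $\M$. The noise hides both, but their interaction moves $G_\mu$. For complex measures, define the bilinear form
\[
\langle\eta,\eta'\rangle_t=\iint\one\{|u-v|^2\le t\}\,\eta(\dd u)\eta'(\dd v),
\]
so that $G_\mu(t)=\langle\mu,\mu\rangle_t$. Fix a manifold $\M$, a compact interval $I\subset(0,\infty)$, and a compact subset $I_0$ of its interior. Our first hypothesis is the following.
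\begin{enumerate}
\item[(H1)] For every law $\mu$ with a continuous positive density on $\M$, the function $G_\mu$ has a continuous positive derivative on $I$.
\end{enumerate}
Under (H1), comparison with the uniform law shows that upper and lower bounds on the density give such bounds on $G_\mu'$.

To verify (H1), it suffices to check two facts. Each $t\in I$ is the squared distance of two interior points, and no chord with squared length in $I$ is normal to $\M$ at either end. Indeed, both partial gradients of $|u-v|^2$ are then nonzero on these level sets. Each level set is thus a hypersurface that meets the boundary of $\M\times\M$ in a set of surface measure zero. The coarea formula and dominated convergence give (H1).

Let $U_1(\alpha,x)$ and $U_2(\alpha,x)$, with $\alpha\in\R$ and $x\in\R^{d-1}$, be smooth parametrizations of two open subsets of the interior of $\M$. Let $a(\alpha)$ and $w(x)$ be smooth nonnegative functions whose product has compact support in both parameter domains. When $d=1$, the variable $x$ is absent. Suppose that, on this support and for $t\in I_0$,
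\begin{equation}\label{eq:Phi}
|U_1(\alpha,x)-U_2(\alpha',y)|^2\le t\iff\alpha+\alpha'\le\Phi_t(x,y).
\end{equation}
For $\lambda\ge1$, let $\zeta_l$ be the image under $U_l$ of $(\ii\lambda)^{-1}\partial_\alpha(e^{\ii\lambda\alpha}a(\alpha))\,w(x)\,\dd\alpha\,\dd x$. It has total mass zero and a continuous density that is bounded uniformly in $\lambda$. With $A=a*a$, the two factors in $\alpha$ have convolution $(\ii\lambda)^{-2}\partial_\alpha^2(e^{\ii\lambda\alpha}A(\alpha))$. Integrating up to $\Phi_t$ gives the exact formula
\begin{equation}\label{eq:cross}
\langle\zeta_1,\zeta_2\rangle_t=\frac1{\ii\lambda}\iint e^{\ii\lambda\Phi_t}\Bigl(A(\Phi_t)+\frac{A'(\Phi_t)}{\ii\lambda}\Bigr)w(x)w(y)\,\dd x\,\dd y .
\end{equation}
Our second hypothesis involves an exponent $\vartheta>0$.
\begin{enumerate}
\item[(H2)] For all large $\lambda$ and all $t\in I_0$, we have $|\langle\zeta_1,\zeta_2\rangle_t|\ge c\lambda^{-\vartheta}$.
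\end{enumerate}

\begin{lemma}[Hidden oscillations]\label{lem:hidden}
Suppose (H1), (H2) and Assumption~\ref{ass:noise} hold, and $\sigma\ge n^{-1/2}$. Let $\mu_0$ have a continuous positive density $f_0$ on $\M$. Let $\Omega\subset(0,1)$ satisfy $\hs_{\mu_0}(\Omega)\subset I_0$, and fix a neighborhood of $f_0$ in the supremum norm. For large $n$ and any procedure with $\widehat\omega\in\Omega$, some law $\mu$ with a continuous density in this neighborhood has
\[
\P_\mu\bigl(|\widehat\gamma_1-\gamma_1^{\widehat\omega}|\ge c\,b_n^\vartheta\bigr)\ge1/18 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=A_0/b_n$ for a large constant $A_0$. Consider the family of at most $17$ laws
\[
\mu_0\quad\text{and}\quad\mu_0\pm\delta_0\eta_1\pm\delta_0\eta_2,\qquad\eta_l\in\{\operatorname{Re}\zeta_l,\operatorname{Im}\zeta_l\}.
\]
For a small constant $\delta_0$, their densities are positive and lie in the given neighborhood. By (H1), their quantiles at levels in $\Omega$ lie in the interior of $I$.

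We first show that these laws are indistinguishable. If $|\xi|\le c_0\lambda$ with $c_0$ small, the phases $\pm\lambda\alpha-\xi\cdot U_l(\alpha,x)$ have $\alpha$-derivative at least $\lambda/2$ in absolute value. Their higher derivatives are $O(\lambda)$. Repeated integration by parts gives $|\mathcal F\eta_l(\xi)|\le C_N\lambda^{-N}$ for every $N$. Elsewhere, $|\mathcal F\eta_l|\le C$. By Plancherel's theorem, for $v>0$,
\begin{equation}\label{eq:hidden}
\|\eta_l*\varphi_v\|_{L^2}^2\le C_N\lambda^{r-2N}+Cv^{-r/2}e^{-c_0^2v\lambda^2/2}.
\end{equation}
Take $v=\sigma^2$. Since $\lambda\ge n^{\mathsf c}$ and $\sigma\ge n^{-1/2}$, the right side is $O(n^{-4})$ for large $N$ and $A_0$. Cauchy--Schwarz on a fixed large ball, and the Gaussian tail outside it, give $\|\eta_l*\varphi_{\sigma^2}\|_{L^1}\le Cn^{-2}$. The component of $\mathbf x_i$ orthogonal to the columns of $\Rs$ is independent of $\Rs^\top\mathbf x_i$, and its law does not depend on $\mu$. Hence the laws of the whole sample are within $C/n$ of each other in total variation.

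We next separate the quantiles. Fix $\omega\in\Omega$ and let $t=\hs_{\mu_0}(\omega)$. By (H2), one choice of $\eta_1,\eta_2$ has $|\langle\eta_1,\eta_2\rangle_t|\ge c\lambda^{-\vartheta}$. Bilinearity gives
\[
\sum_{s_1,s_2\in\{-1,1\}}s_1s_2\bigl(G_{\mu_0+s_1\delta_0\eta_1+s_2\delta_0\eta_2}(t)-\omega\bigr)=8\delta_0^2\langle\eta_1,\eta_2\rangle_t .
\]
So some $\mu$ in the family has $|G_\mu(t)-\omega|\ge c\lambda^{-\vartheta}$. As $G_\mu'\le C$ on $I$, we obtain $|\hs_\mu(\omega)-t|\ge c\lambda^{-\vartheta}$.

We now separate the eigenvalues. Let $h<h'$ lie in $I$, and let $\phi\ge0$ be the leading unit eigenfunction for $(\mu_0,h)$. The kernel lies in $[c,1]$ on $\M\times\M$, so the eigenvalue equation gives $\min\phi\ge c\max\phi\ge c$. By the variational principle,
\[
\gamma_1(\mu_0,h')-\gamma_1(\mu_0,h)\ge\iint\bigl(e^{-|u-v|^2/h'}-e^{-|u-v|^2/h}\bigr)\phi(u)\phi(v)\,\mu_0(\dd u)\mu_0(\dd v)\ge c(h'-h).
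\]
On the other hand, \eqref{eq:C} and \eqref{eq:hidden} with $v=h/8$ show that $|\gamma_1(\mu,h)-\gamma_1(\mu_0,h)|=o(\lambda^{-\vartheta})$, uniformly in $h\in I$. Thus, for every $\omega\in\Omega$, two members of the family have values of $\gamma_1^\omega$ that differ by at least $c\lambda^{-\vartheta}$.

It follows that each outcome $(\widehat\omega,\widehat\gamma_1)$ has error at least $c\lambda^{-\vartheta}/2$ for some member. For one member, this event has $\P_{\mu_0}$-probability at least $1/17$. Under that member's own law, its probability is at least $1/17-C/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $j=\min\{d-1,(2d-r)_+\}$, so that $\kappa=1+j/2$. Put $\delta=\varepsilon/12$, $I=[8\delta^2,8]$ and $I_0=[9\delta^2,7]$. Let $e_1$ denote the first coordinate vector.

Suppose first that $d<r$. Then $2d-j\le r$, and we work in $\R^{d-j}\times\R^{d-j}\times\R^j\subset\R^r$. Let
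\[
\M_1=\{(\xi,0,z):|\xi-(1+\delta)e_1|^2+|z|^2\le1\},
\]
and obtain $\M_2$ by exchanging the first two blocks of coordinates. Write $x=(\theta,z)$ and $y=(\theta',z')$, where $\theta,\theta'\in S^{d-j-1}$ are taken in local coordinates near $e_1$. Then \eqref{eq:Phi} holds with
\[
U_1=(\sqrt\alpha\,\theta,0,z),\qquad U_2=(0,\sqrt{\alpha'}\,\theta',z'),\qquad\Phi_t=t-|z-z'|^2 .
\]
Take $a$ positive on $[4\delta^2,4]$, with compact support in $(\delta^2,(2+\delta)^2)$.

If $d=r$, let $\M_1$ be the unit ball centered at $(1+\delta)e_1$, and let $\M_2=-\M_1$. With $x=z$ and $y=z'$ in $\R^j$, we use
\[
U_1=(\alpha,z),\qquad U_2=(-\alpha',z'),\qquad\Phi_t=\sqrt{t-|z-z'|^2}.
\]
Here we take $a$ positive on $[\sqrt2\delta,\sqrt2]$, with compact support in $(\delta,2+\delta)$.

In both cases, let $w$ be a bump function with sufficiently small support around $z=0$ and, when present, $\theta=e_1$. As a function of $z-z'\in\R^j$, the phase $\Phi_t$ has a single critical point, at $0$. This point is nondegenerate, and $A(\Phi_t)\ge c$ there. Stationary phase in \eqref{eq:cross} gives (H2) with $\vartheta=1+j/2=\kappa$. When $j=0$, the phase is constant and (H2) is immediate.

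To form $\M$, add finitely many flat $d$-discs of diameter less than $\delta$. Place them at distance more than $3$ from each other and from $\M_1\cup\M_2$, so that $\M$ affinely spans $\R^r$. Let one of them, $\M_3$, be tangent to $e_1$ and have larger first coordinates than all other components.

No chord with an endpoint on an added disc has squared length in $I$. A chord within $\M_1$ or $\M_2$ is tangent to it. When $d<r$, a chord between them has a nonzero tangential part at each end, because $\xi\ne0$ on both discs. When $d=r$, every chord is tangent. Each $t\in I$ is attained by interior points with $\alpha=\alpha'$ and $z=z'=0$. So (H1) holds.

Let $\mu_0$ spread mass $1-\varepsilon/4$ uniformly on $\M_1$, and the rest uniformly on the other discs. Then
\[
G_{\mu_0}(9\delta^2)\le\varepsilon/2+(3\delta)^d<\varepsilon,\qquad G_{\mu_0}(7)\ge(1-\varepsilon/4)^2>1-\varepsilon .
\]
Let $\mathcal D$ be a small open ball, in the supremum norm, of continuous probability densities around that of $\mu_0$. All laws in $\mathcal D$ satisfy $\hs_\mu([\varepsilon,1-\varepsilon])\subset I_0$. They satisfy Assumption~\ref{ass:signal} for some $L_0$, and (H1) gives the density condition with uniform bounds. If $b_n^\kappa\ge n^{-1/2}$, then $\sigma\ge n^{-1/2}$, and Lemma~\ref{lem:hidden} proves (a).

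For the remaining case of (a), we need a lower bound of order $n^{-1/2}$ that holds at all levels at once. For $h\in I_0$, let $v_h$ be the leading unit eigenvector of $\mathcal C_h(\mu_0)$, and put $F_h(u)=\langle v_h,k_{u,h}\rangle$. With $\phi\ge c$ as in the last proof,
\[
F_h(u)=\gamma_1(\mu_0,h)^{-1/2}\int e^{-|u-v|^2/h}\phi(v)\,\mu_0(\dd v).
\]
Let $u^*\in\M_3$ maximize the first coordinate over $\M$. Differentiating under the integral gives $\partial_1(F_h^2)\le-c$ at $u^*$, and hence in a fixed neighborhood of $u^*$, uniformly in $h$. Take a nonzero bump function $w_3\ge0$ supported in this neighborhood and in the interior of $\M_3$. Let $\eta$ have density $\partial_1w_3$ on $\M_3$, and set $\mu_1=\mu_0+c'n^{-1/2}\eta$.

For $t\in I$ and $v\in\M$, the indicator $\one\{|u-v|^2\le t\}$ is constant in $u\in\M_3$. Since $\eta$ has mass zero, $G_{\mu_1}=G_{\mu_0}$ on $I$, and the two laws have the same bandwidths. The variational principle and integration by parts give
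\[
\gamma_1(\mu_1,h)-\gamma_1(\mu_0,h)\ge c'n^{-1/2}\int F_h^2\,\dd\eta\ge c\,c'n^{-1/2}.
\]
The chi-square divergence of $\mu_1$ from $\mu_0$ is at most $Cc'^2/n$. For small $c'$, the two sample laws are therefore within $1/4$ in total variation. The last paragraph of the proof of Lemma~\ref{lem:hidden}, applied to these two laws, completes (a).

For (b), let $E_N\subset\mathcal D$ consist of the densities for which the probability in (b) is at most $1/20$ for all $n\ge N$. The sample law is continuous in the density, in total variation. By (H1), each $\gamma_1^\omega$ is also continuous in the density. Fatou's lemma then shows that this probability is lower semicontinuous, so $E_N$ is closed in $\mathcal D$. Lemma~\ref{lem:hidden} applies around every density in $\mathcal D$, so $E_N$ has empty interior. Since $\mathcal D$ is open in a complete metric space, Baire's theorem gives a density that belongs to no $E_N$.
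\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:helix}]
Write $x=(x_1,z)$ and $y=(y_1,z')$, with $z,z'\in\R^{d-2}$. Let $\M_1,\M_2\subset\R^{d+1}$ be the images of a small closed ball around the origin of $\R^d$ under
\[
U_1(\alpha,x)=(\cos x_1+\alpha,\ \sin x_1,\ x_1,\ z),\qquad
U_2(\alpha',y)=(-\cos y_1-\alpha',\ -\sin y_1,\ y_1,\ z').
\]
Put $s=x_1-y_1$, $\varkappa=\cos x_1+\cos y_1$, and $P(s)=2\cos s-2+s^2=s^4/12+O(s^6)$. Expanding the square gives
\[
|U_1-U_2|^2=4+P(s)+|z-z'|^2+2\varkappa(\alpha+\alpha')+(\alpha+\alpha')^2 .
\]
Hence \eqref{eq:Phi} holds for $I_0=\{4\}$, with
\[
\Phi_4=-M\cdot\bigl(P(s)+|z-z'|^2\bigr),\qquad M=\Bigl(\varkappa+\sqrt{\varkappa^2-P(s)-|z-z'|^2}\Bigr)^{-1}.
\]
The function $M$ is smooth and positive near the origin. For fixed $y$, the variables
\[
\tilde s=s\,\bigl(MP(s)/s^4\bigr)^{1/4},\qquad\tilde z=\sqrt M\,(z-z')
\]
are therefore smooth local coordinates for $x$. In these coordinates, $\Phi_4=-\tilde s^4-|\tilde z|^2$.

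Take $a$ and $w$ positive at $0$, with small supports. After we integrate out $y$ in \eqref{eq:cross}, the leading amplitude is positive at $(\tilde s,\tilde z)=0$. By Lemma~\ref{lem:phase}, (H2) holds with
\[
\vartheta=1+\frac14+\frac{d-2}2=\kappa-\frac14 .
\]

We may assume that $\M_1$ and $\M_2$ have diameter less than $1$. Add $N-2$ discs of diameter less than $1$, at distance more than $3$ from each other and from $\M_1\cup\M_2$. Choose them so that the union $\M$ affinely spans $\R^r$ and $(N+2)/N^2<\omega$. Let $I$ be a short interval centered at $4$. A chord with squared length in $I$ joins $\M_1$ to $\M_2$ and is close to $\pm2e_1$, while $e_1$ is tangent to both pieces. Varying $\alpha+\alpha'$ attains every $t\in I$. Hence (H1) holds.

Consider laws that are uniform on each component. Equal masses give $G_\mu(4)\le(N+2)/N^2<\omega$. Placing almost all the mass on one component gives $G_\mu(4)>\omega$. Some intermediate choice $\mu_0$ therefore has $G_{\mu_0}(4)=\omega$, and then $\hs_{\mu_0}(\omega)=4$ by (H1). Lemma~\ref{lem:hidden} with $\Omega=\{\omega\}$ completes the proof.
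\end{proof}

\section{Auxiliary Results from Harmonic Analysis}\label{sec:aux}

\begin{lemma}[Bessel functions]\label{lem:bessel}
In $\R^r$,
\[
\mathcal F\one_{B_s}(\xi)=\Bigl(\frac{2\pi s}{|\xi|}\Bigr)^{r/2}J_{r/2}(s|\xi|),\qquad
\int_{S^{r-1}}e^{\ii\xi\cdot\theta}\dd\theta=(2\pi)^{r/2}|\xi|^{1-r/2}J_{r/2-1}(|\xi|).
\]
For these two orders $\nu$ and for $t\ge1/4$, we have $J_\nu(t)=t^{-1/2}\sum_\pm e^{\pm\ii t}a_\pm(t)$, where $|a_\pm^{(l)}(t)|\le C_lt^{-l}$ for all $l\ge0$. The Hankel transform $g\mapsto\int_0^\infty\sqrt{s\tau}J_{r/2}(s\tau)g(\tau)\,\dd\tau$ is an isometry of $L^2(0,\infty)$.
\end{lemma}
\begin{proof}
See \cite[Chapter~IV]{SW} and \cite[Chapter~VIII]{Stein}. The last statement is Plancherel's theorem for radial functions on $\R^{r+2}$.
\end{proof}

\begin{lemma}[H\"ormander's estimate]\label{lem:hormander}
Let $a$ be smooth and supported in a compact set $K\subset\R^k\times\R^k$. Let $\Psi$ be real and smooth on a neighborhood $\mathcal O$ of $K$, with $|\det\partial_X\partial_Y\Psi|\ge c$ there. Then, for $R\ge1$,
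\[
\Bigl|\iint e^{\ii R\Psi(X,Y)}a(X,Y)f_1(X)f_2(Y)\,\dd X\,\dd Y\Bigr|\le CR^{-k/2}\|f_1\|_{L^2}\|f_2\|_{L^2}.
\]
The constant depends only on $K$, $\mathcal O$, $c$ and the $C^{k+4}$ norms of $a$ and $\Psi$.
\end{lemma}
\begin{proof}
See \cite{Hor} or \cite[Chapter~IX, \S1.1]{Stein}. The dependence of the constant follows from that proof, which integrates by parts $k+1$ times.
\end{proof}

\begin{lemma}[Stationary phase]\label{lem:phase}
Let $B$ be smooth with compact support. If the only critical point of a smooth real phase $\Phi$ on the support of $B$ is a nondegenerate one at $0\in\R^j$, then, as $\lambda\to\infty$,
\[
\Bigl|\int e^{\ii\lambda\Phi}B\Bigr|=(2\pi/\lambda)^{j/2}|\det\Phi''(0)|^{-1/2}\bigl(|B(0)|+O(1/\lambda)\bigr).
\]
This holds uniformly over compact smooth families. Moreover, for $B$ on $\R\times\R^j$, there is a constant $c_j\ne0$ such that
\[
\iint e^{-\ii\lambda(s^4+|z|^2)}B(s,z)\,\dd s\,\dd z=\lambda^{-1/4-j/2}\bigl(c_jB(0,0)+o(1)\bigr).
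\]
\end{lemma}
\begin{proof}
See \cite[Chapter~VIII, \S\S1.3 and~2.3]{Stein}. For the second formula, apply nondegenerate stationary phase in $z$ and then the one-dimensional expansion in $s$.
\end{proof}

\end{document}
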